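# Exact Optimality of Stochastic Linear Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition with constant $\rho$, stochastic linear coupling reaches error $2\rho^2LR^2/T^2$ after $T$ oracle calls. Without noise, the factor 2 can be removed. We prove that with noise it cannot. If smoothness is assumed only along the sampled gradients, which is all that the known analysis uses, the bound is minimax optimal, constant included, as $\rho$ and $T/\rho$ grow. This holds already for randomized block coordinate descent. For globally smooth functions we lower the constant to $1+\sqrt{1-1/\rho}$, and we show that the optimal constant exceeds 1 for every $\rho>1$ and exceeds 1.56 for large $\rho$.

## 1 Introduction

Stochastic gradients are cheap, and when their noise is proportional to the true gradient they can be accelerated like exact ones. This is the setting of the *strong growth condition* (SGC). Vaswani et al. [2019] showed that under SGC with constant $\rho$, an $L$-smooth convex function can be minimized to expected error $2\rho^2LR^2/T^2$ with $T$ oracle calls, where $R$ is the initial distance to a minimizer. Paul-Dubois-Taine, Portella and Randhawa obtained the same bound from a stochastic version of the linear coupling method of Allen-Zhu and Orecchia [2014].

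The bound says that $\rho$ noisy gradients do the work of one exact gradient in Nesterov's method. Its order cannot be improved, since the oracle may return $\rho\nabla f(x)$ with probability $1/\rho$ and zero otherwise. But Nesterov's method is not the best way to use exact gradients. The optimized gradient method (OGM) of Kim and Fessler [2016] halves its error bound, and Drori [2017] proved OGM exactly optimal. In terms of linear coupling, OGM amounts to doubling the mirror step. Against the oracle just described, one can skip the zeros and run OGM, which gives error about $\rho^2LR^2/T^2$. So is the factor 2 in stochastic linear coupling the same removable slack, or does noise make it necessary?

**Main result.** Noise makes it necessary. The analysis of stochastic linear coupling uses smoothness only along the sampled gradient. On the class of problems that this analysis covers, we prove that the minimax error over all randomized methods is $(2-o(1))\rho^2LR^2/T^2$ whenever $\rho$ and $T/\rho$ tend to infinity. The hard oracle returns a uniformly random block of the gradient, so the constant of accelerated randomized block coordinate descent is also asymptotically optimal.

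If the function is $L$-smooth in every direction, part of the OGM gain survives: a longer mirror step replaces 2 by $1+\sqrt{1-1/\rho}$. The full gain is impossible for every $\rho>1$. For large $\rho$, no method asymptotically saves more than 12% of the oracle calls, compared with 29% for OGM without noise. We do not determine the exact constant in this smaller class.

Subsection 1.1 discusses earlier work. Section 2 gives the model, the algorithm and the theorems, and explains the idea behind them. Section 3 proves the upper bounds and the main lower bound, and Section 4 lists open questions. The remaining proofs are in the appendices.

### 1.1 Related Work

Schmidt and Le Roux [2013] analysed stochastic gradient descent under strong growth. Besides the two works above, accelerated methods under this condition were given by Valls et al. [2022], Gupta et al. [2023] and Yu et al. [2026]. Mishkin et al. [2024] announced a better dependence on $\rho$ but later reported an error in the proof. Tyurin et al. [2026] improve that dependence using mean-squared smoothness and an oracle that evaluates one sample at two points. For the oracle studied here and $\rho>1$, we know of no earlier leading constant below 2 and no lower bound with constant above 1.

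Exact constants for deterministic methods grew out of the performance estimation approach of Drori and Teboulle [2014]. Park et al. [2023] wrote OGM as a linear coupling, which is essentially the case $\rho=1$ of our Theorem 2.2. For coordinate descent [Nesterov, 2012], the constant 2 appears in Allen-Zhu et al. [2016] and Nesterov and Stich [2017]. The closest work to our main theorem is by Park and Ryu [2024]. They optimize randomized coordinate methods relative to a prescribed list of inequalities, which leaves room for other methods and other proofs. Lan and Zhou [2018] prove a lower bound of the right order for randomized block methods in the strongly convex case.

Our hard functions descend from the maximum of coordinates of Nemirovski and Yudin [1983] and its exact smooth version by Drori [2017]. We also use the smoothing of Nesterov [2005], random rotations as in Woodworth and Srebro [2016], random disclosure of coordinates as in Arjevani et al. [2023], and a radial term against distant queries as in Diakonikolas and Guzmán [2020].

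## 2 Algorithm and Results

### 2.1 Preliminaries

**Notation.** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with a minimizer $x^*$ and minimum value $f^*$. The norm is Euclidean, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$. The regularizer $w$ is differentiable and 1-strongly convex, with Bregman divergence $D_w(y,x)=w(y)-w(x)-\langle\nabla w(x),y-x\rangle$.

**The oracle.** A call at $x$ returns $\nabla f(x,u)$, where $u$ is drawn independently from a fixed distribution. SGC with constant $\rho\ge1$ means that, for all $x$,
$$\mathbb E_u[\nabla f(x,u)]=\nabla f(x),\qquad \mathbb E_u\|\nabla f(x,u)\|^2\le\rho\|\nabla f(x)\|^2 .$$

**Two kinds of smoothness.** We call $f$ *$L$-smooth along $v$* at $x$ if
$$f(x+tv)\le f(x)+t\langle\nabla f(x),v\rangle+\tfrac L2t^2\|v\|^2\qquad\text{for all }t\in\mathbb R .$$
It is *$L$-smooth* if this holds for all $x$ and $v$. It is *$L$-smooth along samples* if this holds for all $x$ and $v=\nabla f(x,u)$.

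**The block oracle.** Split the coordinates into $n$ blocks. The block oracle picks a block $u$ uniformly and returns $n\nabla_uf(x)$, where $\nabla_uf$ is the gradient with the other blocks set to zero. It satisfies SGC with $\rho=n$. The usual assumption of block coordinate descent is that $f$ is $L$-smooth along every vector supported in one block. This implies smoothness along samples.

**Minimax error.** A method makes $T$ adaptive calls and outputs a point $\hat x$. It may be randomized, may query anywhere, and knows $d,T,\rho,L$ and a bound $R\ge\|x_0-x^*\|$. Consider
$$\sup_d\ \inf_{\text{method}}\ \sup_{f,\ \text{oracle}}\ \frac{\mathbb E f(\hat x)-f^*}{LR^2}.$$
We denote this by $\mathcal E_{\rm samp}(T,\rho)$ when $f$ is $L$-smooth along samples, and by $\mathcal E_{\rm glob}(T,\rho)$ when $f$ is $L$-smooth. By rescaling, neither depends on $L$ or $R$.

### 2.2 Stochastic Linear Coupling

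Algorithm 1 is the method of Paul-Dubois-Taine et al. We will change only its balancing constant.

> **Algorithm 1** Stochastic Linear Coupling
>
> **Input:** a point $x_0$, a step size $\eta$, a balancing constant $C$, a horizon $T$. Set $y_0=z_0=x_0$.
>
> **for** $k=0,\dots,T-1$:
> 1. $\alpha_{k+1}\leftarrow\frac{k+2}{2C}$ and $\tau_k\leftarrow\frac2{k+2}$
> 2. $x_{k+1}\leftarrow\tau_kz_k+(1-\tau_k)y_k$ and $g_{k+1}\leftarrow\nabla f(x_{k+1},u_{k+1})$
> 3. $y_{k+1}\leftarrow x_{k+1}-\eta g_{k+1}$
> 4. $z_{k+1}\leftarrow\arg\min_z\{D_w(z,z_k)+\alpha_{k+1}\langle g_{k+1},z\rangle\}$
>
> **return** $y_T$

**Theorem 2.1.** For all $\rho\ge1$ and $T\ge1$,
$$\Big(1-O\big(\rho^{-1/6}+(\rho/T)^{1/2}\big)\Big)\frac{2\rho^2}{T^2}\ \le\ \mathcal E_{\rm samp}(T,\rho)\ \le\ \frac{2\rho^2}{(T+1)^2},$$
with an absolute implied constant. The upper bound is achieved by Algorithm 1 with $w=\frac12\|\cdot\|^2$, $\eta=1/(L\rho)$ and $C=L\rho^2$. The lower bound holds for the block oracle with $\lfloor\rho\rfloor$ blocks and functions that are $L$-smooth within each block.

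The upper bound is that of Paul-Dubois-Taine et al., under the weaker smoothness assumption. The contribution is the lower bound. The next two results concern global smoothness.

**Theorem 2.2.** Let $f$ be $L$-smooth, let $D_w(x^*,x_0)\le\Theta$, and put $\beta=\sqrt{1-1/\rho}$. Algorithm 1 with $\eta=1/(L\rho)$ and $C=\frac{1+\beta}2L\rho^2$ satisfies
$$\mathbb E f(y_T)-f^*\le\frac{2(1+\beta)\,\Theta L\rho^2}{(T+1)^2}.$$
In particular, $\mathcal E_{\rm glob}(T,\rho)\le(1+\beta)\rho^2/(T+1)^2$.

**Theorem 2.3.** Let $c(\rho)=\liminf_{T\to\infty}T^2\mathcal E_{\rm glob}(T,\rho)/\rho^2$. Then $c$ is nondecreasing, $c(\rho)>1$ for every $\rho>1$, and $c(\rho)>1.56$ for all sufficiently large $\rho$.

**Remark 2.4.** The proofs of both lower bounds allow each call to return the exact value $f(x)$ as well. In Theorem 2.1 the method may also know the whole sequence of blocks in advance, but it may not choose that sequence.

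### 2.3 Main idea of the analysis

Take $L=1$. A hard function hides its coordinates and lets the method discover them in order. Discovering a coordinate with partial derivative $\gamma$ lets the method lower the function by $\gamma^2/2$. This is the progress that linear coupling counts. The function must then replace that coordinate, by raising another partial derivative from 0 to $\gamma$. If this happens within one step, smoothness forces a further decrease of $\gamma^2/2$. OGM counts both terms, which explains its factor 2.

With noisy gradients, many hidden coordinates can be active at once, because a call discloses only a $1/\rho$ fraction of them. Our function replaces them in large groups whose members lie in different blocks. It bends sharply when a group is switched on, but only in directions nearly orthogonal to every block. Smoothness within blocks then forces almost no extra decrease, and the second term disappears.

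Global smoothness forbids such bends. In that case we switch coordinates on gradually and let the oracle sample the newest ones least often. This gives the weaker bound of Theorem 2.3.

## 3 Analysis

**Upper bounds.** For $a\ge0$, define
$$\Gamma_a(y)=\sup_{x'}\big\{f(x')+\langle\nabla f(x'),y-x'\rangle+a\|\nabla f(x')\|^2\big\}.$$
Then $\Gamma_a\ge f$ and $\Gamma_0=f$. Measuring descent by $\Gamma_a$ gives a gradient step some credit for the next gradient as well.

**Lemma 3.1** (Descent lemma). Let $\eta=1/(L\rho)$ and $g=\nabla f(x,u)$. The inequality
$$\mathbb E\,\Gamma_a(x-\eta g)\le f(x)-b\|\nabla f(x)\|^2\qquad\text{for all }x\tag{3.1}$$
holds with $a=0$ and $b=\frac1{2L\rho}$ if $f$ is $L$-smooth along samples. It holds with $a=b=\frac{1-\beta}{2L}$ if $f$ is $L$-smooth.

*Proof.* For the first claim, use smoothness along $g$ with $t=-\eta$ and take expectations.

For the second, write $q=\nabla f(x)$ and $p=\nabla f(x')$. An $L$-smooth convex function satisfies $f(x)\ge f(x')+\langle p,x-x'\rangle+\frac1{2L}\|p-q\|^2$. Hence the expression in the supremum at $y=x-\eta g$ is at most
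$$f(x)-\frac{\|q\|^2}{2L}+\frac{\langle p,q-g/\rho\rangle}L-\frac{\beta\|p\|^2}{2L}\ \le\ f(x)-\frac{\|q\|^2}{2L}+\frac{\|q-g/\rho\|^2}{2L\beta}.$$
SGC gives $\mathbb E\|q-g/\rho\|^2\le\beta^2\|q\|^2$, which proves the claim. If $\beta=0$, then $g=q$ almost surely and the last term is absent. □

Let $\mathbb E_k$ denote expectation given $u_1,\dots,u_k$.

**Lemma 3.2** (Mirror descent guarantee; Allen-Zhu and Orecchia [2014], in the form of Paul-Dubois-Taine et al., Lemma 3.2). The iterates of Algorithm 1 satisfy
$$\alpha_{k+1}\langle\nabla f(x_{k+1}),z_k-x^*\rangle\le\tfrac12\alpha_{k+1}^2\mathbb E_k\|g_{k+1}\|^2+D_w(x^*,z_k)-\mathbb E_kD_w(x^*,z_{k+1}).$$

**Lemma 3.3** (Coupling lemma). If (3.1) holds and $C=\frac{\rho}{2(a+b)}$, then $\mathbb Ef(y_T)-f^*\le4C\,D_w(x^*,x_0)/(T+1)^2$.

*Proof.* The oracle vanishes at $x^*$, so (3.1) gives $\Gamma_a(x^*)=f^*$. Write $\alpha=\alpha_{k+1}$, $A=\alpha^2C$ and $q=\nabla f(x_{k+1})$. For every $y$,
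$$\Gamma_a(y)\ge f(x_{k+1})+\langle q,y-x_{k+1}\rangle+a\|q\|^2 .$$
Apply this at $y_k$ with weight $A-\alpha$ and at $x^*$ with weight $\alpha$. The first weight is zero when $k=0$, and that term is then omitted. Since $Ax_{k+1}=\alpha z_k+(A-\alpha)y_k$,
$$(A-\alpha)\Gamma_a(y_k)+\alpha f^*\ge Af(x_{k+1})+Aa\|q\|^2-\alpha\langle q,z_k-x^*\rangle .$$
Now use (3.1), Lemma 3.2 and SGC. The coefficient of $\|q\|^2$ becomes $A(a+b)-\alpha^2\rho/2=0$, and therefore
$$\mathbb E_k\big[A(\Gamma_a(y_{k+1})-f^*)+D_w(x^*,z_{k+1})\big]\le(A-\alpha)(\Gamma_a(y_k)-f^*)+D_w(x^*,z_k).$$
Here $A=\frac{(k+2)^2}{4C}$, $A-\alpha\le\frac{(k+1)^2}{4C}$ and $\Gamma_a\ge f\ge f^*$, so the inequalities telescope. □

*Proof of Theorem 2.2 and of the upper bound in Theorem 2.1.* Combine Lemmas 3.1 and 3.3, using $1/(1-\beta)=\rho(1+\beta)$. For the Euclidean regularizer, $D_w(x^*,x_0)\le R^2/2$. □

**The hard function.** We need a smooth maximum that gives exactly zero weight to a decreasing tail of its arguments.

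**Lemma 3.4** (Ordered maximum). Given $\delta_1,\dots,\delta_{K-1}>0$, define for $h\in\mathbb R^K$
$$\Psi(h)=\max_\pi\Big\{\sum_i\pi_ih_i-\frac12\sum_{i<K}\delta_i(\pi_1+\dots+\pi_i)^2\Big\},$$
where $\pi$ ranges over probability vectors. Then $\Psi$ is convex, nondecreasing and differentiable, and its gradient is the unique maximizer $\pi$. Moreover:

1. $h_K\le\Psi(h)\le\max_ih_i$.
2. $\Psi(h+e)\le\Psi(h)+\langle\pi,e\rangle+\sum_{i<K}(e_i-e_{i+1})^2/(2\delta_i)$.
3. If $h_l-h_{l+1}\ge\delta_l$ for $i\le l<K$, then $\pi_l=0$ for all $l>i$.

*Proof.* In the variables $\Pi_i=\pi_1+\dots+\pi_i$, the objective is
$$h_K+\sum_{i<K}\big[\Pi_i(h_i-h_{i+1})-\tfrac12\delta_i\Pi_i^2\big],\qquad0\le\Pi_1\le\dots\le\Pi_{K-1}\le1.$$
It is 1-strongly concave in the norm $(\sum\delta_i\Pi_i^2)^{1/2}$. This gives uniqueness, and the duality of strong convexity and smoothness gives differentiability and item 2. For item 1, take $\Pi=0$ for the lower bound and drop the penalty for the upper bound. For item 3, setting $\Pi_l=1$ for all $l\ge i$ is feasible and does not lower the objective. □

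Let $n=\lfloor\rho\rfloor$ and $m=\lfloor\min\{n^{1/6},(T/n)^{1/2}\}\rfloor$. We may assume that $m$ exceeds a large absolute constant, since otherwise the lower bound of Theorem 2.1 is trivial. Put $\nu=Tm^5/n\ge m^7$, and let $N=Km^4$ be the least multiple of $m^4$ such that
$$(1-1/m)N\ge(1+2/m)\nu+m^6.\tag{3.2}$$
Then $N=(1+O(1/m))\nu$. Coordinate $j$ of $\mathbb R^N$ is assigned to block $j\bmod n$.

For $m^2\le i\le K$, define a window and a gradient size by
$$I_i=\{j:\ im^4-m^6<j\le im^4\},\qquad\gamma_i=\frac{\theta m}i,\qquad\text{where }\theta=2\Big(1-\frac5m\Big).$$
Each window meets each block at most once, and $\gamma_i\le2/m$. Let $P_i$ be the set of vectors $p$ supported on $I_i$ with $0\le p_j\le2\gamma_i$ and $\sum_jp_j\le m^5\gamma_i$. Define
$$F_i(y)=\max_{p\in P_i}\big\{\langle p,y+\mathbf1\rangle-\tfrac12\|p\|^2\big\},\qquad F=\Psi(F_{m^2},\dots,F_K)\quad\text{with }\delta_i=m^3\gamma_i^2 .$$
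Each $F_i$ is convex and 1-smooth, with gradient in $P_i$. Thus $F$ is convex, differentiable and Lipschitz, and $F\ge0=F(-\mathbf1)$.

Given a tolerance $\zeta$, we say that $y$ is *at stage $i$* if $|y_j|\le\zeta$ for all $j>im^4$ and for at least $m^5$ indices $j\in I_i$.

**Lemma 3.5** (Hard function). The function $F$ is $(1+16/m)$-smooth along every vector supported in one block. For sufficiently small $\zeta>0$, every $y$ at a stage $i\le K$ satisfies
$$\partial_jF(y)=0\ \text{ for all }j>im^4,\qquad F(y)\ge\Big(1-\frac7m\Big)\frac{2m^{10}}N .$$

*Proof.* Let $v$ be supported in one block and put $e_i=F_i(y+v)-F_i(y)$. At most one coordinate of $v$ lies in $I_i$, so $e_i^2\le4\gamma_i^2\sum_{j\in I_i}v_j^2$. Each index lies in at most $m^2$ windows, and $\delta_i$ is decreasing. Hence
$$\sum_{i<K}\frac{(e_i-e_{i+1})^2}{\delta_i}\le4\sum_{i\le K}\frac{e_i^2}{\delta_i}\le\frac{16}m\|v\|^2 .$$
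Since $e_i\le\langle\nabla F_i(y),v\rangle+\frac12\|v\|^2$, Lemma 3.4(2) gives the smoothness claim.

Now let $y$ be at stage $i<K$. The next window loses $m^4$ indices and gains $m^4$ indices with $|y_j|\le\zeta$, so $y$ is also at stage $i+1$. Lagrangian duality gives
$$F_i(y)=\min_{\ell\ge0}\Big\{m^5\gamma_i\ell+\sum_{j\in I_i}\omega_i(y_j+1-\ell)\Big\},\qquad\omega_i(t)=\max_{0\le p\le2\gamma_i}\big(pt-\tfrac12p^2\big).$$
Here $\omega_i'(t)=\min\{t_+,2\gamma_i\}$ and $0\le\omega_{i+1}(t)\le\omega_i(t)\le t_+^2/2$.

At a minimizing $\ell$ we have $\sum_{j\in I_i}\omega_i'(y_j+1-\ell)\le m^5\gamma_i$. At least $m^5$ of these $y_j$ are at least $-\zeta$, so $\ell\ge1-\gamma_i-\zeta$. Using the same $\ell$ in the formula for $F_{i+1}$ yields
$$F_i(y)-F_{i+1}(y)\ge m^5(\gamma_i-\gamma_{i+1})(1-\gamma_i-\zeta)-\tfrac12m^4(\gamma_i+2\zeta)^2 .$$
At $\zeta=0$ the right side equals
$$m^4\gamma_i^2\Big[\frac{i(1-\gamma_i)}{\theta(i+1)}-\frac12\Big]\ \ge\ m^4\gamma_i^2\Big[\frac{1-3/m}{2(1-5/m)}-\frac12\Big]\ >\ m^3\gamma_i^2=\delta_i .$$
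Choose $\zeta\le1/m$ so that the right side still exceeds $\delta_i$ for each of the finitely many $i$. A point at stage $i$ is at every later stage, so Lemma 3.4(3) applies. Thus $\nabla F(y)$ is a combination of the $\nabla F_l(y)$ with $l\le i$, which proves the claim about its support. For $i=K$ that claim is empty.

Finally, $y$ is at stage $K$. Taking $p=\gamma_K$ on $m^5$ indices of $I_K$ with $|y_j|\le\zeta$, and zero elsewhere, gives
$$F(y)\ge F_K(y)\ge m^5\gamma_K\big(1-\zeta-\tfrac12\gamma_K\big)\ge\frac{\theta m^{10}}N\Big(1-\frac2m\Big).\qquad\square$$

**Counting disclosed coordinates.** The following process depends only on the sampled blocks. It maintains a stage $i$ and a set of *retired* indices, which will contain every coordinate the method has seen. An index is *live* if it lies in $I_i$ and is not retired. We define the windows beyond $K$ by the same formula.

Initially $i=m^2$ and the indices up to $m^6-m^5$ are retired. At each call:

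1. If the sampled block contains a live index, retire that index. We call this a *hit*.
2. While fewer than $m^5$ indices are live, increase $i$ by one and retire the live indices that leave the window. We call these *dropped*.

Between calls, the number of live indices lies in $[m^5,m^5+m^4]$. Let $\mathcal K_k$ be the retired set after $k$ calls.

**Lemma 3.6** (Slow disclosure). With probability $1-O(1/m)$, the stage after $T$ calls is at most $K$.

*Proof.* Each call is a hit with conditional probability at most $(m^5+m^4)/n$. The number of hits is therefore dominated by a binomial variable of mean $(1+1/m)\nu$. By Chebyshev's inequ, it exceeds $(1+2/m)\nu$ with probability at most $2m^2/\nu\le2m^{-5}$.

An index $j$ is dropped only at a moment when it lies in the first group of $m^4$ indices of the window and fewer than $m^5$ indices are live. At that moment, more than $m^6-m^5\ge m^6/2$ indices of the window are retired. All of them were hit while $j$ was live, because none became live before $j$. Each hit is uniform over at most $2m^5$ live indices. So $j$ is dropped with probability at most
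$$\Big(1-\frac1{2m^5}\Big)^{m^6/2}\le e^{-m/4}.$$
By Markov's inequality, more than $N/m$ of the first $N$ indices are dropped with probability at most $me^{-m/4}$.

To leave stage $K$, more than $N-m^5$ of the first $N$ indices must be retired. This takes more than $N-m^6$ hits and drops. By (3.2), that is impossible outside the two events just bounded. □

**Hiding the coordinates.** The next two lemmas extend the argument to methods that query anywhere. They are proved in Appendix A.

**Lemma 3.7** (Embedding). Let $F:\mathbb R^N\to\mathbb R$ be convex, differentiable and Lipschitz, with $F\ge0=F(-\mathbf1)$. Let $\epsilon>0$ and $R_1\ge\sqrt N$. There is $R_2$ such that, for every $d$ and every $d\times N$ matrix $U$ with orthonormal columns, some convex differentiable $f_U:\mathbb R^d\to\mathbb R$ has these properties:

1. $f_U(x)\ge F(U^\top x)$ and $f_U(-U\mathbf1)=0$.
2. $\nabla f_U(x)=\sigma x+\chi\,U\nabla F(U^\top x)$, where $\sigma\ge0$, $\chi\in[0,1]$ and $f_U(x)$ depend only on $(U^\top x,\|x\|)$.
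3. If $\|x\|\le R_1$, then $\sigma=0$. If $\|x\|\ge R_2$, then $\chi=0$ and $f_U(x)\ge F(0)$.
4. If $F$ is $L$-smooth along $U^\top v$ and $L\ge1$, then $f_U$ is $(L+\epsilon)$-smooth along $v$.

**Lemma 3.8** (Hidden columns). Let $U$ be a random matrix with $N$ columns. Suppose that, given the others, each column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $D>T$. Suppose each of $x_1,\dots,x_{T+1}$ is chosen so that $x_k$ is determined by:

- the vectors $U^\top x_l$ for $l<k$;
- the columns indexed by $\mathcal K_{k-1}$;
- randomness independent of $U$, which includes the sets $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$.

Then, except with probability $N(T+1)/(D\xi^2)$, we have $|\langle U_j,x_k\rangle|\le\xi\|x_k\|$ for all $k$ and all $j\notin\mathcal K_{k-1}$.

*Proof of the lower bound in Theorem 2.1.* Split $\mathbb R^d$ into $n$ equal blocks. Place column $U_j$ in block $j\bmod n$, and let the columns within each block form an independent uniformly random orthonormal frame. Apply Lemma 3.7 to the function $F$ of Lemma 3.5, with $\epsilon=1/m$ and $R_1=\sqrt N$. Then $f_U$ is smooth within each block with $L=1+17/m$. Its minimum is 0 and is attained at distance $R=\sqrt N$ from $x_0=0$.

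Fix a method, and regard its output as query number $T+1$. First run it against a modified block oracle, whose $k$th answer omits from $U\nabla F$ all columns outside $\mathcal K_k$. Lemma 3.8 applies to this run, with $D=d/n-N$ and $\xi=\zeta/R_2$.

Take $d$ large. With probability $1-O(1/m)$, the conclusions of Lemmas 3.6 and 3.8 both hold. On this event, for each query $x_k$, either $\|x_k\|\ge R_2$ or $U^\top x_k$ is at the current stage $i$ of the process.

In the first case, the gradient has no term $U\nabla F$. In the second, Lemma 3.5 shows that $\nabla F$ involves only indices $j\le im^4$, and all such indices in the sampled block belong to $\mathcal K_k$. So nothing is ever omitted, and by induction the run against the true oracle is identical.

On the same event, the output satisfies $f_U(\hat x)\ge(1-7/m)\,2m^{10}/N$. This follows from Lemmas 3.5 and 3.7, noting for distant outputs that $y=0$ is at stage $K$. Averaging over $U$ shows that some fixed $U$ has
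$$\frac{\mathbb Ef_U(\hat x)-\min f_U}{LR^2}\ge\big(1-O(1/m)\big)\frac{2m^{10}}{N^2}=\big(1-O(1/m)\big)\frac{2n^2}{T^2}.\qquad\square$$

## 4 Future Work

**The constant under global smoothness.** For large $\rho$, our results place $c(\rho)$ between 1.56 and 2. We do not know whether it tends to 2. The function of Section 3 does not settle this, because its global smoothness constant is much larger than its constant within blocks.

**A fixed number of blocks.** Theorem 2.1 needs many blocks, since a group of new coordinates must be spread over many of them. With one block, OGM is optimal. The exact constant for two blocks remains to be found.

**Strong convexity.** For strongly convex functions, the constant studied here affects the exponent of the linear rate. It would be interesting to adapt both Lemma 3.1 and the hard function to that setting.

## References

Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. arXiv:1407.1537, 2014.

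Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

K. Gupta, J. Siegel, and S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. arXiv:2302.05515, 2023.

D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 2016.

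G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.

A. Mishkin, M. Pilanci, and M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.

Y. Nesterov and S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 2017.

C. Park, J. Park, and E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Applied Mathematics and Optimization*, 2023.

C. Park and E. Ryu. Optimal first-order algorithms as a function of inequalities. *JMLR*, 2024.

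B. Paul-Dubois-Taine, V. S. Portella, and S. Randhawa. Acceleration with stochastic linear coupling. Manuscript, University of British Columbia.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

V. Valls, S. Wang, Y. Jiang, and L. Tassiulas. Accelerated convex optimization with stochastic gradients: Generalizing the strong-growth condition. arXiv:2207.11833, 2022.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Y. Yu, L. Chen, and M. Feng. SHANG++: Robust stochastic acceleration under multiplicative noise. arXiv:2603.09355, 2026.

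## A Proofs of Lemmas 3.7 and 3.8

*Proof of Lemma 3.7.* Let $\Lambda>0$ be a Lipschitz constant of $F$, and put
$$r(x)=\max_{\|p\|\le2\Lambda}\big\{\langle p,x\rangle-R_1\|p\|-\tfrac12\|p\|^2\big\}.$$
This function is radial, convex, 1-smooth and $2\Lambda$-Lipschitz. It vanishes for $\|x\|\le R_1$, and $r(x)\ge2\Lambda(\|x\|-R_1)-2\Lambda^2$.

Set $f_U(x)=\Psi(r(x),F(U^\top x))$, using Lemma 3.4 with $\delta_1=\max\{9\Lambda^2/\epsilon,\,2F(0)\}$. Lemma 3.4(1) gives item 1, and the chain rule gives item 2.

For $\|x\|$ beyond some $R_2$ independent of $d$ and $U$, we have $r(x)-F(U^\top x)\ge\delta_1$. There the second weight vanishes and $f_U=r-\delta_1/2\ge F(0)$. This proves item 3.

Finally, $r-F\circ U^\top$ is $3\Lambda$-Lipschitz, so Lemma 3.4(2) gives item 4. □

*Proof of Lemma 3.8.* Fix $j$, and condition on the other columns and the independent randomness. Then $U_j$ is uniform on the unit sphere of a fixed subspace $E$.

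Consider the queries $x_k$ with $j\notin\mathcal K_{k-1}$. Project them onto $E$ and apply Gram–Schmidt, skipping dependent vectors and padding at the end, to get orthonormal $o_1,\dots,o_{T+1}$. Each $o_l$ is determined by the earlier products $\langle U_j,o_{l'}\rangle$. Given those products, the rest of $U_j$ is uniform on a sphere in the orthogonal complement of the earlier vectors.

By induction, the products $\langle U_j,o_l\rangle$ are distributed as the first $T+1$ coordinates of a uniform unit vector in $E$. Their sum of squares has mean at most $(T+1)/D$. Markov's inequality and a union bound over $j$ finish the proof. □

## B Proof of Theorem 2.3

A *schedule* is a sequence $0<\lambda_1\le\dots\le\lambda_A=1$ with $\lambda_{A-1}<1$. Extend it by $\lambda_a=0$ for $a\le0$ and $\lambda_a=1$ for $a>A$. The oracle will sample a coordinate of age $a$ with probability $\lambda_a$. Put
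$$s_a=\prod_{a'<a}(1-\lambda_{a'}),\qquad M=\sum_{a=1}^Aa\,s_a .$$

**Lemma B.1.** Suppose that
$$\sum_{a=1}^Aa^2\max\big\{1/\lambda_a-\rho,\ s_a(1/\lambda_a-\rho)\big\}<0.\tag{B.1}$$
Then $c(\rho)\ge M/\rho^2$.

*Proof.* Fix $1<\rho_0<\rho$ and an arbitrarily small $\epsilon>0$ such that (B.1) holds with $\rho_0$ and $(1-\epsilon)s_a$ in place of $\rho$ and $s_a$. Write $\kappa_a=1/\lambda_a-\rho_0$.

*The function.* Let $t_0=\lceil A/\epsilon\rceil$ and $K=t_0+T+1$. Divide $N=nK$ coordinates into $K$ groups of size $n$, and let $i(j)$ be the group of coordinate $j$. With $\mu=(1-\epsilon)^3nM$, define
$$F(y)=\max\Big\{\langle p,y+\mathbf1\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \sum_ji(j)p_j\le\mu\Big\}.$$
This function is convex, Lipschitz and 1-smooth, and $F\ge0=F(-\mathbf1)$. Its gradient is $p_j=(y_j+1-\ell\,i(j))_+$ for a multiplier $\ell\ge0$, and $F(y)=\ell\mu+\frac12\|p\|^2$. The constraint on the sum is tight if $\ell>0$.

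Let $f_U$ be given by Lemma 3.7, with $U$ a uniformly random orthonormal frame. It is $(1+\epsilon)$-smooth. We will choose $n$ large, then a tolerance $\zeta$ small, then $R_1$ large, and finally $d$ large.

*The oracle.* Given $x$, let $y=U^\top x$, $p=\nabla F(y)$ and $Z=\{j:|y_j|\le\zeta\}$. The random input consists of independent uniform variables $u_j\in[0,1)$.

For an integer $t\ge1$, *rule $t$* returns $\sigma x+\chi U\hat p$, with $\sigma$ and $\chi$ from Lemma 3.7. For $j\notin Z$ it sets $\hat p_j=p_j$. For $j\in Z$ it sets $\hat p_j=p_j/\lambda_{t-i(j)}$ if $u_j<\lambda_{t-i(j)}$, and $\hat p_j=0$ otherwise.

The oracle uses the smallest $t$ whose rule is unbiased and satisfies SGC with constant $\rho$ at $x$. Such a $t$ exists, because rule $K+A$ is exact. It depends only on $(U^\top x,\|x\|)$. This defines a valid oracle with no memory.

*Retired indices.* At each time $t=1,2,\dots$, draw a vector $u$ and retire every $j$ with $u_j<\lambda_{t-i(j)}$. The $k$th call uses the vector of time $t_0+k$, and $\mathcal K_k$ is the set retired by then. The *age* of $j$ at time $t$ is $t-i(j)$.

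For large $n$, the law of large numbers gives an event of probability at least $1-\epsilon$ with the following property. At the start of each time $t\in(t_0,K]$, at least $(1-\epsilon)s_an$ indices of age $a$ are unretired, for every $1\le a\le A$.

Work on this event. Consider such a time $t$ and a point $x$ for which $Z$ contains all unretired indices. We claim that $F(y)\ge\mu/K$ and that rule $t$ is valid at $x$.

*The multiplier is large.* If $\ell\le(1+\zeta)/t$, an unretired index of age $a\in[1,A]$ has $p_j\ge a/t-2\zeta$ and $i(j)\ge(1-\epsilon)t$. For $2\zeta K<\epsilon$, this gives
$$\sum_ji(j)p_j\ge(1-\epsilon)^2n\sum_as_a(a-2\zeta t)>\mu,$$
a contradiction. Hence $\ell>(1+\zeta)/t$. It follows that $F(y)\ge\mu/K$ and $\|p\|\ge p_0:=\mu/(K\sqrt N)$. Also $p_j=0$ for all $j\in Z$ of age at most 0, so rule $t$ is unbiased.

*The variance is small.* Let $n_a\in[(1-\epsilon)s_an,\,n]$ count the indices of age $a$ in $Z$. For these indices, $p_j$ is within $\zeta$ of $\bar p_a=(1-\ell(t-a))_+\le1$. The variance $V=\mathbb E\|\hat p-p\|^2$ of rule $t$ therefore satisfies
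$$V-(\rho_0-1)\|p\|^2\le\sum_{a=1}^An_a\bar p_a^2\kappa_a+O(\zeta),$$
where the implied constant depends only on $N$, $\rho_0$ and the schedule.

The ratio $\bar p_a/a$ is nondecreasing, since $\ell t>1$, and $\kappa_a$ is nonincreasing. If $a^*$ is the first age with $\kappa_a\le0$, then
$$\sum_an_a\bar p_a^2\kappa_a\le\Big(\frac{\bar p_{a^*}}{a^*}\Big)^2\sum_an_aa^2\kappa_a\le0$$
by (B.1). For small $\zeta$ we conclude that $V\le(\rho_1-1)\|p\|^2$, where $\rho_1=(\rho_0+\rho)/2$.

It remains to account for the radial term. Convexity gives $\langle Up,x\rangle\ge F(y)-F(0)\ge-F(0)$. So whenever $\sigma\ne0$, the cosine of the angle between $Up$ and $x$ is at least $-F(0)/(p_0R_1)$. For large $R_1$, this implies
$$(\rho-1)\|\nabla f_U(x)\|^2\ge(\rho_1-1)\chi^2\|p\|^2\ge\chi^2V.$$
Thus rule $t$ satisfies SGC, and the claim is proved.

*Conclusion.* At such a point, the oracle uses a rule numbered at most $t$. Since $\lambda_a$ is nondecreasing, its answer involves only columns retired by time $t$.

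We can now repeat the argument that ended Section 3. Run the method against the oracle that omits unretired columns, and apply Lemma 3.8 with $D=d-N$ and $\xi=\zeta/R_2$. For large $d$, with probability at least $1-2\epsilon$, nothing is omitted and $f_U(\hat x)\ge\mu/K$. As $R^2=nK$,
$$\mathcal E_{\rm glob}(T,\rho)\ge\frac{(1-2\epsilon)(1-\epsilon)^3}{1+\epsilon}\cdot\frac M{(T+t_0+1)^2}.$$
Let $T\to\infty$ and then $\epsilon\to0$. □

*Proof of Theorem 2.3.* **Monotonicity.** Let $\rho'<\rho$. Calling a $\rho'$-oracle with probability $\rho'/\rho$ and rescaling its answer by $\rho/\rho'$, and otherwise returning zero, simulates a $\rho$-oracle. Simulating $T$ calls takes at most $\lceil(1+\epsilon)T\rho'/\rho\rceil$ real calls, except with probability exponentially small in $T$. In that exceptional case, output $x_0$, whose error is at most $LR^2/2$. Hence $c(\rho)\ge c(\rho')$.

**Small noise.** Take $A=2$ and $\lambda_1=1-\delta$, so that $M=1+2\delta$. Condition (B.1) reads
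$$\rho>1+\frac{\delta}{(1-\delta)(1+4\delta)}=1+\delta-3\delta^2+O(\delta^3).$$
For small $\delta$ it holds at $\rho=1+\delta-2\delta^2$, and then $\rho^2=1+2\delta-3\delta^2+O(\delta^3)<M$. So $c(\rho)>1$ for values of $\rho$ arbitrarily close to 1, and by monotonicity for all $\rho>1$.

**Large noise.** Fix a large $B$ and let $h\to0$. Take
$$\rho=\frac5{2h},\qquad A=\lceil B/h\rceil,\qquad\lambda_a=h\cdot\frac{ah}{ah+6}\quad\text{for }1\le a<A.$$
Writing $t=ah$, we have $1/\lambda_a-\rho=\frac{3(4-t)}{2ht}$ for $a<A$. Also $s_a$ converges uniformly to $s(t)=e^{-t}(1+t/6)^6$. The left side of (B.1), multiplied by $\frac23h^4$, therefore converges to
$$\int_0^4t(4-t)\,dt-\int_4^Bs(t)\,t(t-4)\,dt .$$
The first integral is $32/3<10.67$. As $B\to\infty$, the second tends to
$$e^{-4}\Big(\frac53\Big)^6\sum_{l=0}^6\binom6l\frac{(l+2)!+4(l+1)!}{10^l}=e^{-4}\Big(\frac53\Big)^6\cdot28.25568>11.09 .$$
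So (B.1) holds for large $B$ and small $h$. Finally, $M/\rho^2\to\frac4{25}\int_0^Bt\,s(t)\,dt$, and
$$\frac4{25}\int_0^\infty t\,s(t)\,dt=\frac4{25}\sum_{l=0}^6\binom6l\frac{(l+1)!}{6^l}>1.563 .$$
Lemma B.1 gives $c(\rho)>1.56$ for all large $\rho$. □
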